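\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cut}[1]{\langle #1\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\oM}{\mathsf M}
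\newcommand{\oZ}{\mathsf Z}
\newcommand{\oS}{\mathsf S}
\newcommand{\oO}{\mathsf O}
\newcommand{\rr}{\mathrm r}
\newcommand{\zz}{\mathrm z}
\newcommand{\tG}{\widetilde G}

\title{\textsc{Mixed Fractional Models Observed through Record Highs and Zeros}\\
Equivalence, Singularity and Boundary Tests at $H=5/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A path of the mixed fractional Brownian motion $W+\sigma B^H$, $H>1/2$, can be told apart from a Brownian path with certainty exactly when $H\le3/4$. We ask where this boundary lies for an observer who sees only the running maximum of the path, its zero set, or its sign. The answer is $H=5/8$ in all three cases, and it is the same for the mixed fractional Ornstein--Uhlenbeck process.

There are three results. First, each observation has a law equivalent to its Brownian counterpart if $H>5/8$, and singular to it if $H\le5/8$. Second, a deterministic drift preserves the null sets of the Brownian zero set if its H\"older exponent exceeds $5/8$, and those of the running maximum and the sign if it exceeds $3/4$. Neither exponent can be lowered. Third, a second-order expansion of covering numbers gives consistent tests for the new boundary and recovers $(\sigma,H)$ from the zero set when $H\le5/8$.
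\end{abstract}

\section{Introduction}

Let $Y=W+\sigma B^H$ be the sum of a Brownian motion and an independent fractional Brownian motion with $H>1/2$. \citet{Cheridito2001} proved that, on a bounded interval, $Y$ is equivalent to Brownian motion if $H>3/4$ and is not a semimartingale otherwise; see also \citet{CCK2016}. The same value governs statistical inference. Below it the parameters can be estimated from one path, at the optimal rates found by \citet{CDM2025}. The point $H=3/4$ is treated by \citet{CSXZ2026}. They show that the information there grows logarithmically, because all dyadic bands of high frequencies contribute equally. They build a test of $H\le3/4$ on this fact and apply it to intraday prices, one session at a time.

That balance between scales uses every time window of the session. Several common summaries of a price path use far fewer. The session high moves only at record times, and the periods spent above the opening price begin and end at zeros. These sets have dimension $1/2$. This suggests a question: is the boundary still at $3/4$ when only the record highs, or only the returns to the opening level, are observed?

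The available results do not answer it. Equivalence for $H>3/4$ passes to every functional of the path, but singularity does not, and the Gaussian dichotomy theorems do not apply to these observations. For a deterministic drift $f$ that is $1/2$-H\"older with $f(0)=0$, \citet{ABPR2011} proved that the zero set of $W+f$ has dimension $1/2$ and no isolated points. Above exponent $1/2$, \citet{Lee2018} proved that first-passage times have densities. Such results transfer one Brownian property at a time. We know of no earlier criterion, beyond the Cameron--Martin and Cheridito theorems, that transfers all almost sure properties of the zero set or of the running maximum.

We show that the boundary moves to $H=5/8$. The value can be guessed by counting. In a window of length $\Delta$ the fractional component changes the covariance by a relative amount $\Delta^{2H-1}$. With $\Delta^{-1}$ windows the information at that scale is $\Delta^{4H-3}$, which is balanced at $3/4$. With $\Delta^{-1/2}$ windows it is $\Delta^{4H-5/2}$, which is balanced at $5/8$.

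This count ignores the fact that the path chooses its own windows. It also ignores that, given $B^H$, the perturbation in a window has the much larger size $\Delta^{H-1/2}$. Indeed, the conditional law of the running maximum given $B^H$ turns out to be singular for all $H<3/4$. Our proof isolates this large term, which is linear in $B^H$. For the zero set it cancels between positive and negative excursions. For the maximum and the sign it acts only through the conditional mean of $B^H$ given $Y$, and for $H<3/4$ that mean has H\"older regularity $2H-1/2$ rather than $H$. The linear term is harmless above regularity $3/4$, and the quadratic term above regularity $5/8$. The two conditions $2H-1/2>3/4$ and $H>5/8$ coincide.

Thus for $5/8<H\le3/4$ the process is not a semimartingale, yet its record highs have exactly the almost sure properties of Brownian record highs. No test based on them is consistent for $H\le3/4$ on a fixed horizon. The problem that they can decide is
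\[
H_0:\ H\le\frac58\qquad\text{versus}\qquad H_1:\ H>\frac58 .
\]

Section~\ref{sec:setup} defines the models, the observations and the covering numbers. Section~\ref{sec:main} states the results. Sections~\ref{sec:equiv} and~\ref{sec:sing} prove equivalence and singularity, and Section~\ref{sec:tests} gives the tests. The appendix proves the first-passage expansion on which equivalence rests.

\section{Model setup, observations and block decomposition}\label{sec:setup}

We observe on $[0,1]$. By self-similarity, another finite horizon only changes $\sigma$. Write $\phi_t$ for the $\mathcal N(0,t)$ density and $\cut t:=t\wedge1$. Let $\cC^\gamma$ be the space of functions on $[0,\infty)$ that vanish at $0$, are constant on $[1,\infty)$ and have finite $\gamma$-H\"older seminorm $\norm f_\gamma$. The shift $\theta_sf:=f(s+\cdot)-f(s)$ does not increase this seminorm, and $|\theta_sf(t)|\le\norm f_\gamma\cut t^\gamma$. Constants $c,C$ may change from line to line and depend only on the fixed exponents and model parameters.

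\subsection{The mfBm and mfOU models}

We work with
\[
Y=W+G,
\]
where $W$ is a standard Brownian motion and $G$ is an independent process with paths in $\cC^\gamma$ for some $\gamma\in(1/2,3/4)$. Put
\[
a:=\gamma-\tfrac12,\qquad \lambda:=\norm G_\gamma,
\]
and let $(\cF_t)$ be the usual augmentation of $\sigma(G,W_s:s\le t)$. Mixed fractional Brownian motion (mfBm) is the case $G_t=\sigma B^H_{t\wedge1}$, with $1/2<H<1$ and $\gamma<H$. Freezing $G$ at time $1$ does not affect the data. With $M_t:=\max_{s\le t}Y_s$, the three observations are
\[
\oM(Y):=(M_t)_{t\le1},\qquad
\oZ(Y):=\{t\le1:Y_t=0\},\qquad
\oS(Y):=\bigl(\oZ(Y),(\sgn Y_t)_{t\le1}\bigr).
\]
They take values in Polish spaces: we use the uniform metric for the maximum, the Hausdorff metric for compact sets, and $L^1[0,1]$ for the sign.

The mixed fractional Ornstein--Uhlenbeck (mfOU) process is the stationary solution of $\mathrm dX_t=-\alpha X_t\dd t+\mathrm dW_t+\sigma\dd B^H_t$, $\alpha>0$. Given $(X_0,B^H)$, the process $X-X_0-\sigma B^H$ is an Ornstein--Uhlenbeck process with a continuous forcing term. By Girsanov's theorem its law on $[0,1]$ is equivalent to Wiener measure. Hence $X-X_0$ and mfBm have equivalent laws on $[0,1]$, and it suffices to give the proofs for mfBm.

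\subsection{The visible part of the fractional component}

For $s,t\le1$, the fractional component satisfies
\begin{equation}\label{eq:cov}
\E G_sG_t=\int_0^s\!\!\int_0^t r(u-v)\dd u\dd v
\end{equation}
with $r(u)=\sigma^2H(2H-1)|u|^{2H-2}$. The next lemma splits such a process into a smoother part and a part about which $Y$ carries no information. For $H>3/4$, the related question of the smoothness of the drift of $Y$ is studied by \citet{CK2025}.

\begin{lemma}\label{lem:gauss}
Let $1/2<H<3/4$. Let $G$ be centered Gaussian with covariance \eqref{eq:cov}, where $r$ is even and $0\le r(u)\le\kappa|u|^{2H-2}$ on $[-1,1]$. Define
\[
\tG_t:=\int_0^1\Bigl(\int_0^{t\wedge1}r(u-s)\dd u\Bigr)\dd W_s,\qquad V:=G-\tG .
\]
Then $V$ is independent of $Y$. For $\gamma<H$, $\beta<2H-1/2$ and $p\ge1$,
\[
\E\norm G_\gamma^p\le C_p\kappa^{p/2},\qquad \E\norm{\tG}_\beta^p\le C_p\kappa^p .
\]
\end{lemma}

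\begin{proof}
Both $\E G_tY_s$ and $\E\tG_tY_s$ equal $\E G_tG_s$, and the processes are jointly Gaussian. This gives independence. An increment of $G$ over an interval of length $h$ has variance at most $C\kappa h^{2H}$. For $\tG$ the variance is at most
\[
\kappa^2\int_\R\Bigl(\int_0^h|u-s|^{2H-2}\dd u\Bigr)^2\dd s=C\kappa^2h^{4H-1},
\]
where the integral is finite because $H<3/4$. Kolmogorov's criterion completes the proof.
\end{proof}

\subsection{Covering numbers and blocks}

The labels $\rr$ and $\zz$ refer to records and zeros, and are omitted in statements that hold for both. Set
\[
\mathcal R^\rr:=\{t:Y_t=M_t\},\quad A^\rr:=M,\qquad
\mathcal R^\zz:=\{t:Y_t=0\},\quad A^\zz:=L .
\]
Here $L_t:=\lim_{\delta\downarrow0}\int_0^t\phi_\delta(Y_u)\dd u$ is the local time of $W$ on the curve $-G$ \citep[cf.][]{BB2001}. Its construction is recalled below. For $0<\Delta\le1$ define
\begin{equation}\label{eq:skeleton}
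\rho_0:=0,\qquad \rho_{k+1}:=\inf\bigl(\mathcal R\cap[\rho_k+\Delta,\infty)\bigr),\qquad
N_\Delta:=\#\{k\ge0:\rho_k<1\}.
\end{equation}
The $\rho_k$ are finite stopping times, and $N_\Delta$ counts the blocks $[\rho_k,\rho_k+\Delta)$ used to cover $\mathcal R\cap[0,1)$.

Clearly $N^\zz_\Delta$ is a function of $\oZ(Y)$. Since $\gamma>1/2$, the law of the iterated logarithm shows that $Y$ exceeds $Y_\rho$ immediately after any finite stopping time $\rho$. So for records $\rho_{k+1}=\inf\{t:M_t>M_{\rho_k+\Delta}\}$ almost surely, and $N^\rr_\Delta$ is a function of $\oM(Y)$.

For deterministic $f$ put
\[
m^\rr_\Delta(f):=\E\max_{u\le\Delta}(W_u+f(u)),\qquad
m^\zz_\Delta(f):=\int_0^\Delta\phi_u(f(u))\dd u .
\]
In both cases $m_\Delta(0)=\sqrt{2\Delta/\pi}$ and
\begin{equation}\label{eq:mlip}
|m_\Delta(f)-m_\Delta(0)|\le C\norm f_\gamma\Delta^\gamma .
\end{equation}

\begin{lemma}\label{lem:block}
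The process $A$ is continuous and increases only on $\mathcal R$, and $A_1>0$ almost surely. For every finite stopping time $\rho\in\mathcal R$ and every $\Delta>0$,
\begin{equation}\label{eq:block}
A_{\rho+\Delta}-A_\rho=m_\Delta(\theta_\rho G)+\int_\rho^{\rho+\Delta}\zeta_s\dd W_s,
\qquad|\zeta_s|\le C(1+\lambda).
\end{equation}
For $\Delta\le1$ and integers $p\ge1$,
\begin{equation}\label{eq:Nmom}
\E[N_\Delta^p\mid G]\le C_p(1+\lambda)^{Cp}\Delta^{-p/2}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $G$. For records, \eqref{eq:block} is the Clark--Ocone formula, since the Malliavin derivative of a maximum lies in $[0,1]$. For zeros, It\^o's formula and the stochastic Fubini theorem give, at any finite stopping time $\rho$,
\begin{align*}
\int_\rho^{\rho+\Delta}\phi_\delta(Y_u)\dd u
&=\int_0^\Delta\phi_{u+\delta}\bigl(Y_\rho+\theta_\rho G(u)\bigr)\dd u\\
&\quad+\int_\rho^{\rho+\Delta}\Bigl(\int_0^{\rho+\Delta-s}\phi'_{u+\delta}\bigl(Y_s+\theta_sG(u)\bigr)\dd u\Bigr)\dd W_s .
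\end{align*}
Since $\int_0^\infty|\phi_u'(y)|\dd u\le1$ and $|\phi_u''|\le u^{-3/2}$, the inner integral is bounded by $1+C\lambda$. It converges as $\delta\downarrow0$ whenever $Y_s\ne0$. Thus $L_t$ exists as an $L^2$ limit, and $\E|L_t-L_s|^4\le C(1+\lambda)^4|t-s|^2$, so $L$ has a continuous version. By monotonicity the convergence is locally uniform in probability. This gives the support property and \eqref{eq:block}.

Let $\Delta\le1$ and $u=\Delta(1+\lambda)^{-1/a}$. Then $|\theta_\rho G(v)|\le\sqrt v$ for $v\le u$, so in both cases
\[
m_\Delta(\theta_\rho G)\ge m_u(\theta_\rho G)\ge c\sqrt\Delta\,(1+\lambda)^{-1/(2a)} .
\]
Together with \eqref{eq:block} and the second moment inequality, this bounds $\PP(A_\Delta>0)$ below uniformly in $\Delta$. Blumenthal's law gives $A_1>0$.

On $\{k<N_\Delta\}$, the blocks $k,\dots,N_\Delta-1$ lie in $[\rho_k,\rho_k+2]$, where $A$ gains at most $C(1+\lambda)$ in conditional mean. Hence $\E[N_\Delta-k\mid\cF_{\rho_k}]\le K:=C(1+\lambda)^C\Delta^{-1/2}$ on that event. Iterating this in $N_\Delta^p\le p!\sum_{k_1\le\dots\le k_p}\one_{\{k_p<N_\Delta\}}$ gives the bound $p!K^p$.
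\end{proof}

\section{Main results}\label{sec:main}

\subsection{The boundary}

We write $\KL(\xi\,\|\,\xi')$ for the relative entropy of the law of $\xi$ with respect to that of $\xi'$.

\begin{theorem}\label{thm:main}
Let $\sigma>0$ and $1/2<H<1$. Let $Y$ be mfBm, or $Y=X-X_0$ with $X$ the mfOU process. Let $\oO$ be any one of $\oM$, $\oZ$, $\oS$.
\begin{enumerate}
\item[(i)] If $H>5/8$, the laws of $\oO(Y)$ and $\oO(W)$ are equivalent. For mfBm, moreover, $\KL(\oO(Y)\,\|\,\oO(W))<\infty$.
\item[(ii)] If $H\le5/8$, they are mutually singular.
\item[(iii)] The laws of $\oZ(Y)$ at distinct points $(\sigma,H)$ with $H\le5/8$ are mutually singular.
\end{enumerate}
\end{theorem}

For a deterministic drift the three observations no longer share a threshold.

\begin{theorem}\label{thm:drift}
\leavevmode
\begin{enumerate}
\item[(i)] If $f\in\cC^\gamma$ with $\gamma>5/8$, the laws of $\oZ(W+f)$ and $\oZ(W)$ are equivalent. For every $\gamma<5/8$ there is $f\in\cC^\gamma$ for which they are singular.
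\item[(ii)] Let $\oO\in\{\oM,\oS\}$. If $f\in\cC^\beta$ with $\beta>3/4$, the laws of $\oO(W+f)$ and $\oO(W)$ are equivalent. If $1/2<H<3/4$, they are singular for almost every path $f$ of $\sigma B^H$.
\end{enumerate}
\end{theorem}

\begin{remark}
The drifts in Theorem~\ref{thm:drift} may be nowhere differentiable. By conditioning, the equivalence statements extend to any independent random drift with the stated regularity, Gaussian or not. For $5/8<H<3/4$, the running maximum of mfBm is singular to the Brownian one given $B^H$, and equivalent to it after averaging over $B^H$. A contrast of the same kind is known for the continuum disordered pinning model \citep{CSZ2016}.
\end{remark}

\subsection{Second-order expansion of the covering numbers}

For Markov processes it is classical that normalized covering numbers converge to local time \citep{FT1983}. The fractional component shows up in the next term. With $\Delta_j:=2^{-j}$, define
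\begin{equation}\label{eq:stat}
D_j:=\Delta_j^{-1/4}\Bigl(A_1-\sqrt{2\Delta_j/\pi}\;N_{\Delta_j}\Bigr),
\qquad T_n:=\frac1n\sum_{j=1}^nD_j .
\end{equation}

\begin{theorem}\label{thm:cover}
For mfBm with $\sigma\ge0$ and $1/2<H<1$, $\sqrt{2\Delta_j/\pi}\,N_{\Delta_j}\to A_1$ almost surely. Thus $D_j^\rr$ and $D_j^\zz$ are functions of $\oM(Y)$ and $\oZ(Y)$ that do not involve the parameters. There are constants $c_H>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $\sigma=0$ or $H>5/8$, then $D_n=O_P(1)$ and $T_n=O_P(n^{-1/2})$.
\item[(ii)] If $H=5/8$, then $D_n=O_P(1)$ and
\[
T_n^\zz=-\frac{\sigma^2}{3}L_1+O_P(n^{-1/2}),\qquad
T_n^\rr\ge c_H\sigma^2M_1+O_P(n^{-1/2}).
\]
\item[(iii)] If $H<5/8$, then almost surely
\[
\lim_{j\to\infty}\Delta_j^{5/4-2H}D_j^\zz=-\frac{\sigma^2L_1}{8H-2},\qquad
\liminf_{j\to\infty}\Delta_j^{5/4-2H}D_j^\rr\ge c_H\sigma^2M_1 .
\]
\end{enumerate}
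\end{theorem}

The error at the boundary is of order $(\log(1/\Delta_n))^{-1/2}$. This is the logarithmic factor that \citet{CSXZ2026} find for the scale parameter at $H=3/4$ under full observation.

\section{Technical proof of the equivalence statements}\label{sec:equiv}

We approximate each observation by a sequence of steps that are independent when $G=0$. There are about $1/\eps$ steps, and we show that each contributes $O(\eps)$ to the relative entropy.

\subsection{One-step densities}

For $x>0$ let
\[
p_x(t):=\frac{x}{\sqrt{2\pi t^3}}\,e^{-x^2/(2t)},\qquad w_x(t):=\frac{x}{t^{3/2}}\,e^{-x^2/(3t)},\qquad \psi_t(y):=\frac yt\,\phi_t(y),
\]
and define the linear operator
\begin{equation}\label{eq:Lambda}
\Lambda_xf(t):=-f(t)\psi_t'(x)+\int_0^t\frac{f(t)-f(s)}{\sqrt{2\pi(t-s)^3}}\,p_x(s)\dd s .
\end{equation}
The following expansion is proved in Appendix~\ref{app:fpt}. What matters is that every error keeps the factor $x$ as $x\downarrow0$.

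\begin{proposition}\label{prop:fpt}
Let $1/2<\gamma<1$ and $a=\gamma-1/2$. There are $\eta,C>0$ such that, for all $x>0$ and $f\in\cC^\gamma$, the first time at which $W+f$ hits $x$ has a density $p_x^f=p_x+\Lambda_xf+R_x(f)$, where, with $\lambda=\norm f_\gamma$,
\begin{align}
|\Lambda_xf(t)|&\le C\lambda\cut t^{a}w_x(t),\label{eq:lin}\\
|R_x(f)(t)|&\le C\lambda^2\cut t^{2a}w_x(t)+C\lambda^Cxt^{-3/2}\one_{\{\lambda\cut t^a>\eta\}} .\label{eq:rem}
\end{align}
\end{proposition}

For the rest of this section let $5/8<\gamma<3/4<\beta<1$, $0<\eps\le1$ and $\Delta=\eps^2$. We attach times $\rho_k$ and steps $\xi_k$ to each observation.
\begin{itemize}
\item For $\oM$, $\rho_k$ is the first time at which $Y$ hits $k\eps$, and $\xi_k:=\rho_{k+1}-\rho_k$.
\item For $\oS$, $\rho_k$ is given by \eqref{eq:skeleton} for the zeros, and $\xi_k:=(Y_{\rho_k+\Delta},\,\rho_{k+1}-\rho_k-\Delta)$.
\item For $\oZ$, we take the steps of $\oS$ and replace the first coordinate by its absolute value.
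\end{itemize}
Given $\cF_{\rho_k}$, the step $\xi_k$ has density $q^f$ with $f=\theta_{\rho_k}G$. For $\oM$, $q^f=p^f_\eps$. For $\oS$,
\[
q^f(y,t)=\phi_\Delta\bigl(y-f(\Delta)\bigr)\,p^{f^y}_{|y|}(t),\qquad f^y:=-\sgn(y)\,\theta_\Delta f .
\]
For $\oZ$ we add the values at $y$ and $-y$.

We measure a perturbation $e$ of a positive density $q$ by
\[
\cE_q(e):=\int|e|\log(1+|e|/q).
\]
This functional is convex and increasing in $|e|$. Elementary inequalities give, for $b\in\R$,
\[
\cE_q(e)\le\int\frac{e^2}{q},\qquad \cE_q(be)\le(1\vee b^2)\,\cE_q(e),\qquad \cE_q(e_1+e_2)\le2\cE_q(e_1)+2\cE_q(e_2).
\]
Since $(1+u)\log(1+u)-u\le2|u|\log(1+|u|)$ for $u\ge-1$, the relative entropy of a density $\bar q$ with respect to $q$ is at most $2\cE_q(\bar q-q)$.

\begin{lemma}\label{lem:step}
In all three schemes $q^f=q^0+\Lambda f+R(f)$, where $\Lambda$ is linear and, with $\lambda=\norm f_\gamma$,
\[
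\cE_{q^0}(\Lambda f)\le C\eps\norm f_\beta^2,\qquad
\cE_{q^0}(R(f))\le C\eps\,\lambda^4(1+\lambda)^Ce^{C\lambda^2\eps^{4a}} .
\]
For $\oZ$, $\Lambda=0$.
\end{lemma}

\begin{proof}
We have $w_x^2/p_x=\sqrt{2\pi}\,xt^{-3/2}e^{-x^2/(6t)}$. The integral of $\cut t^bw_x^2/p_x$ is therefore at most $Cx$ if $b>1/2$, and at most $Cx^{2b}$ if $0<b<1/2$. Here $2\beta-1>1/2$ and $2a<1/2<4a$. Using \eqref{eq:lin} with each of the exponents $\beta$ and $\gamma$, and then \eqref{eq:rem}, we get
\begin{equation}\label{eq:three}
\int\frac{(\Lambda_xf)^2}{p_x}\le C\min\bigl(x\norm f_\beta^2,\ x^{4a}\lambda^2\bigr),\qquad
\cE_{p_x}(R_x(f))\le C(x+x^3)\lambda^4(1+\lambda)^C .
\end{equation}
The last term of \eqref{eq:rem} is present only if $\lambda>\eta$ and $t>(\eta/\lambda)^{1/a}$. For that term we bounded the logarithm in $\cE_{p_x}$ by $C(1+\lambda+x^2/t)$. Taking $x=\eps$ proves the lemma for $\oM$.

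For $\oS$ put $v=f(\Delta)/\eps$, $z=y/\eps$ and $\Theta=e^{vz-v^2/2}$. The decomposition holds with
\begin{align*}
\Lambda f&=\phi_\Delta(y)\bigl[vz\,p_{|y|}+\Lambda_{|y|}f^y\bigr],\\
R(f)&=\phi_\Delta(y)\bigl[(\Theta-1-vz)p_{|y|}+(\Theta-1)\Lambda_{|y|}f^y+\Theta R_{|y|}(f^y)\bigr].
\end{align*}
The bound on $\Lambda f$ follows from \eqref{eq:three} and $v^2\le\eps^{4\beta-2}\norm f_\beta^2\le\eps\norm f_\beta^2$. By \eqref{eq:three} and Gaussian integration in $y$, the three terms of $R(f)$ contribute at most $Ce^{Cv^2}$ times
\[
v^4,\qquad v^2\lambda^2\eps^{4a},\qquad \eps\lambda^4(1+\lambda)^C,
\]
respectively. Now use $v^2\le\lambda^2\eps^{4a}$ and $8a>1$.

Finally, $q^0$ is even in $y$ and $\Lambda f$ is odd in $y$. Passing to $|y|$ removes $\Lambda f$, and by convexity it does not increase the value of $\cE$ on the remainder. This proves the lemma for $\oZ$.
\end{proof}

\subsection{The entropy bound}

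\begin{proposition}\label{prop:entropy}
Suppose that $\lambda=\norm G_\gamma$ satisfies $\E e^{\delta\lambda^2}<\infty$ for some $\delta>0$. Then
\[
\KL\bigl(\oZ(Y)\,\|\,\oZ(W)\bigr)^2\le C\,\E(1+\lambda)^C\;\E\lambda^8 .
\]
Suppose also that $\tG$ is a process with paths in $\cC^\beta$ such that $\E\norm\tG_\beta^4<\infty$ and $\E[G_t-\tG_t\mid Y]=0$ for all $t$. Then, for $\oO\in\{\oM,\oS\}$,
\[
\KL\bigl(\oO(Y)\,\|\,\oO(W)\bigr)^2\le C\,\E(1+\lambda)^C\;\E\bigl(\lambda^8+\norm\tG_\beta^4\bigr).
\]
The constants depend only on $\gamma$ and $\beta$.
\end{proposition}

\begin{proof}
Let $\mathcal H_k:=\sigma(\xi_0,\dots,\xi_{k-1})$ and $N:=\#\{k:\rho_k<1\}$. Then $\{k<N\}\in\mathcal H_k\subset\cF_{\rho_k}\cap\sigma(Y)$. The conditional density of $\xi_k$ given $\mathcal H_k$ is $\bar q_k=\E[q^{\theta_{\rho_k}G}\mid\mathcal H_k]$.

Under a regular conditional law given $Y$, the time $\rho_k$ is constant, and $G-\tG$ is centered with integrable $\gamma$-H\"older norm. Fubini's theorem in \eqref{eq:Lambda} gives $\E[\Lambda\theta_{\rho_k}(G-\tG)\mid Y]=0$. Therefore
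\[
\bar q_k-q^0=\E\bigl[\Lambda\theta_{\rho_k}\tG+R(\theta_{\rho_k}G)\bigm|\mathcal H_k\bigr].
\]
For $\oZ$ this identity holds with $\tG=0$, because $\Lambda=0$.

Let $K_\eps$ be the relative entropy of $(\xi_k)_{k<N}$ with respect to the same sequence built from $W$. The chain rule, applied up to $N\wedge n$ with $n\to\infty$, Jensen's inequality and Lemma~\ref{lem:step} give
\[
K_\eps\le2\,\E\sum_{k<N}\cE_{q^0}(\bar q_k-q^0)
\le C\,\E\Bigl[\eps N\bigl(\norm\tG_\beta^2+\lambda^4\bigr)(1+\lambda)^Ce^{C\lambda^2\eps^{4a}}\Bigr].
\]
We have $\E[\eps^2N^2\mid G]\le C(1+\lambda)^C$. For $\oS$ and $\oZ$ this is \eqref{eq:Nmom}, and for $\oM$ it follows from $N\le1+M_1/\eps$. By the Cauchy--Schwarz inequality and dominated convergence, $\limsup_{\eps\downarrow0}K_\eps^2$ satisfies the asserted bounds.

It remains to recover the observations from the steps. For $\oM$, the linear interpolation of the points $(\rho_k,k\eps)$, $k\le N$, is within $\eps$ of $M$ on $[0,1]$. For the other schemes, $\{\rho_k:k<N\}$ is almost surely within Hausdorff distance $\Delta$ of $\oZ(Y)$. The signed steps also determine $\sgn Y$ outside a set of measure at most $N\Delta$, which tends to zero in probability. So fixed functions of the steps converge in probability to the observation, both for $Y$ and for $W$. Relative entropy decreases under measurable maps and is jointly lower semicontinuous under weak convergence. This completes the proof.
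\end{proof}

\subsection{Final proof of equivalence}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(i)}]
Choose $H'\in(5/8,H\wedge\frac34)$, $\gamma\in(5/8,H')$ and $\beta\in(3/4,2H'-1/2)$. Lemma~\ref{lem:gauss} applies to $G=\sigma B^H$ with $H'$ in place of $H$, and Fernique's theorem gives the exponential moment of $\lambda$. By Proposition~\ref{prop:entropy} the relative entropy is finite. In particular, the law of $\oO(Y)$ is absolutely continuous with respect to that of $\oO(W)$.

For the converse we write the fractional noise as a mixture of Ornstein--Uhlenbeck processes, in the spirit of \citet{CC1998}:
\[
r(u)=c\int_0^\infty e^{-x|u|}x^{1-2H}\dd x .
\]
Splitting the integral at $x=n$ realizes $G$ as a sum $G^{\le n}+G^{>n}$ of independent Gaussian processes, both independent of $W$. The kernel of $G^{\le n}$ is bounded and continuous, so $G^{\le n}$ almost surely has a derivative in $L^2[0,1]$. By the Cameron--Martin theorem, applied conditionally on both components, $W+G$ and $W+G^{>n}$ have equivalent laws.

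The kernel of $G^{>n}$ is at most $Cn^{-2(H-H')}|u|^{2H'-2}$. Lemma~\ref{lem:gauss}, Proposition~\ref{prop:entropy} and Pinsker's inequality show that the law of $\oO(W+G^{>n})$ tends to that of $\oO(W)$ in total variation. A null set for $\oO(Y)$ is null for every $\oO(W+G^{>n})$, and hence for $\oO(W)$.
\end{proof}

\begin{proof}[\textbf{Proof of equivalence in Theorem~\ref{thm:drift}}]
Proposition~\ref{prop:entropy} with $G=f$, and with $\tG=f$ in case (ii), gives absolute continuity in one direction. The $C^1$ functions
\begin{equation}\label{eq:mollify}
f_n(t):=n\int_0^{1/n}\theta_uf(t)\dd u
\end{equation}
converge to $f$ in every H\"older norm of smaller exponent. The preceding argument, with $f-f_n$ in place of $G^{>n}$, gives the other direction.
\end{proof}

\section{Technical proof of the singularity statements}\label{sec:sing}

In this section $G=\sigma B^H_{\cdot\wedge1}$, the times $\rho_k$ are those of \eqref{eq:skeleton}, and $N=N_\Delta$. We write $o_*(\Delta^b)$ for a random variable whose $L^1$ norm is $O(\Delta^{b+\delta})$ for some $\delta>0$. Terms $o_*(1)$ are almost surely absolutely summable along $(\Delta_j)$. We use \eqref{eq:Nmom} and the finiteness of all moments of the H\"older norms without further mention.

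\subsection{Bias and fluctuation}

Let $\cK:=\{k:\rho_k\le1-\Delta\}$, so that $N-1\le|\cK|\le N$, and set
\[
B_\Delta:=\sum_{k\in\cK}\bigl(m_\Delta(\theta_{\rho_k}G)-m_\Delta(0)\bigr).
\]
The increments of $A$ over the blocks $k<N$ add up to $A_{\rho_N}$, and $A_1\le A_{\rho_N}\le A_{1+\Delta}$. Summing \eqref{eq:block} therefore gives
\begin{equation}\label{eq:decomp}
A_1-\sqrt{2\Delta/\pi}\,N=B_\Delta+\Delta^{1/4}U_\Delta+e_\Delta,\qquad\E|e_\Delta|\le C\sqrt\Delta .
\end{equation}
Here $\Delta^{1/4}U_\Delta$ is a stochastic integral whose integrand is bounded by $C(1+\lambda)$ and vanishes outside a set of measure $N_\Delta\Delta$. By the It\^o isometry, for $\Delta'\le\Delta$,
\[
|\E U_\Delta U_{\Delta'}|\le C(\Delta\Delta')^{-1/4}\,\E\bigl[(1+\lambda)^2N_{\Delta'}\Delta'\bigr]\le C(\Delta'/\Delta)^{1/4}.
\]
Consequently
\begin{equation}\label{eq:U}
\E U_\Delta^2\le C,\qquad\E\Bigl(\sum_{j\le n}U_{\Delta_j}\Bigr)^2\le Cn .
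\end{equation}
Also $|B_\Delta|\le C\lambda N\Delta^\gamma$ by \eqref{eq:mlip}. So for every $H>1/2$,
\begin{equation}\label{eq:lln}
\sqrt{2\Delta/\pi}\,N=A_1+o_*(1).
\end{equation}

\begin{proposition}\label{prop:bias}
For $1/2<H\le5/8$ there is $c_H>0$ such that
\[
B^\zz_\Delta=-\frac{\sigma^2L_1}{8H-2}\,\Delta^{2H-1}+o_*(\Delta^{2H-1}),\qquad
B^\rr_\Delta\ge c_H\sigma^2M_1\Delta^{2H-1}+o_*(\Delta^{2H-1}).
\]
\end{proposition}

In the proof we write $G=V+\tG$ as in Lemma~\ref{lem:gauss}. We take $\gamma<H<\beta<2H-1/2$, with $\gamma$ so close to $H$ that $\gamma+\beta>2H$ and $4\gamma-2>2H-1$.

\begin{proof}[Proof for the zeros]
Put $J(f):=\int_0^\Delta u^{-3/2}f(u)^2\dd u$. Expanding the Gaussian density gives
\[
m^\zz_\Delta(f)-m^\zz_\Delta(0)=-\frac{J(f)}{2\sqrt{2\pi}}+O\bigl(\norm f_\gamma^4\Delta^{4\gamma-3/2}\bigr).
\]
The errors add up to $o_*(\Delta^{2H-1})$. Let $\bar J:=\E J(G)=\sigma^2\Delta^{2H-1/2}/(2H-1/2)$. We claim that
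\begin{equation}\label{eq:J}
\sum_{k\in\cK}\bigl(J(\theta_{\rho_k}G)-\bar J\bigr)=o_*(\Delta^{2H-1}).
\end{equation}

The times $\rho_k$ depend on $G$, and we first remove this dependence. Uniformly in $s$,
\[
|J(\theta_sG)-J(\theta_sV)|\le C\bigl(\lambda+\norm\tG_\beta\bigr)^2\Delta^{\gamma+\beta-1/2}.
\]
So we may replace $G$ by $V$ in \eqref{eq:J}. Let $(G',V')$ be a copy of $(G,V)$ independent of $Y$. By Lemma~\ref{lem:gauss}, $(Y,V)$ and $(Y,V')$ have the same law. We may therefore replace $V$ by $V'$, and then by $G'$, using the same estimate again.

Given $Y$, the $\rho_k$ are fixed points with $|\rho_k-\rho_l|\ge|k-l|\Delta$. Each $J(\theta_{\rho_k}G')$, $k\in\cK$, has mean $\bar J$ and variance $C\Delta^{4H-1}$. For $|k-l|\ge2$ and $u,v\le\Delta$, \eqref{eq:cov} bounds the covariance of $\theta_{\rho_k}G'(u)$ and $\theta_{\rho_l}G'(v)$ by $Cuv(|k-l|\Delta)^{2H-2}$. By Wick's formula, the corresponding values of $J$ have covariance at most $C\Delta^{4H-1}|k-l|^{4H-4}$, which is summable in $l$. The sum thus has second moment at most $C\Delta^{4H-1}\E N\le C\Delta^{4H-3/2}$. This proves \eqref{eq:J}.

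Finally, by \eqref{eq:lln},
\[
-\frac{|\cK|\bar J}{2\sqrt{2\pi}}=-\frac{\sigma^2L_1}{8H-2}\,\Delta^{2H-1}+o_*(\Delta^{2H-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof for the records]
The idea is that the path has been rising before a record time, and persistence makes it likely to rise further.

Let $\vartheta$ be the time at which an auxiliary Brownian motion attains its maximum on $[0,\Delta]$, and let $\ell(f):=\E f(\vartheta)$. Evaluating the perturbed path at $\vartheta$ gives
\begin{equation}\label{eq:convex}
m^\rr_\Delta(f)-m^\rr_\Delta(0)\ge\ell(f).
\end{equation}
Put
\[
h_0(u):=\PP(\vartheta>u)\one_{[0,\Delta)}(u),\qquad h:=\sum_{k\in\cK}h_0(\cdot-\rho_k),\qquad g:=r*h_0 .
\]
For $\rho\le1-\Delta$ we have $\ell(\theta_\rho\tG)=\int_0^1g(s-\rho)\dd W_s$. The integrands here and in the definition of $\tG$ are absolutely continuous, so integration by parts defines the integrals pathwise, and the identity holds for all $\rho$ simultaneously. Thus
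\begin{equation}\label{eq:split}
B^\rr_\Delta\ge\sum_{k\in\cK}\ell(\theta_{\rho_k}V)
+\sum_{k\in\cK}\int_{\rho_k}^1g(s-\rho_k)\dd W_s
+\sum_{k\in\cK}\int_0^{\rho_k}g(s-\rho_k)\dd W_s .
\end{equation}

\emph{The first two sums.} We have $0\le h\le1$, $\int h\le N\Delta\le2$ and $(r*r)(u)=C|u|^{4H-3}$. Hence
\[
\int h\,(r*h)\le C(N\Delta)^{2H},\qquad\int(r*h)^2=\int h\,(r*r*h)\le C(N\Delta)^{4H-1}\le C(N\Delta)^{2H}.
\]
Since $V$ is independent of $Y$ and $\tG$ is independent of $G$, the first sum is centered given $Y$, with variance at most the sum of these two integrals. The second sum is an It\^o integral whose adapted integrand lies between $0$ and $r*h$. Both sums therefore have $L^2$ norm $O(\Delta^{H/2})$. They are $o_*(\Delta^{2H-1})$ because $H<2/3$.

\emph{The third sum.} For $v>0$ we have $g(-v)=\int_v^\infty\mu$, where
\[
0\le\mu(v):=\E\bigl[r(v)-r(v+\vartheta)\bigr]\le C\min\bigl(v^{2H-2},\Delta v^{2H-3}\bigr).
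\]
It follows that
\[
\int_0^\rho g(s-\rho)\dd W_s=\int_0^\infty\bigl(W_\rho-W_{(\rho-v)_+}\bigr)\mu(v)\dd v .
\]
Replacing $W$ by $Y$ on the right changes it by at most $\lambda\int v^\gamma\mu(v)\dd v\le C\lambda\Delta^{\gamma+2H-1}$. These errors add up to $o_*(\Delta^{2H-1})$. After the replacement every term is nonnegative, because $\rho_k$ is a record time.

Now let
\[
F_k:=\{M_{\rho_k+\Delta}-M_{\rho_k}\ge\sqrt\Delta,\ \rho_{k+1}\le\rho_k+2\Delta\}\in\cF_{\rho_{k+1}} .
\]
On $F_{k-1}$ we have $Y_{\rho_k}-Y_{(\rho_k-v)_+}\ge\sqrt\Delta$ for all $v\ge2\Delta$. Since $\E\vartheta=\Delta/2$, the $k$th term is then at least
\[
\sqrt\Delta\,g(-2\Delta)\ge\tfrac12\Delta^{3/2}r(3\Delta)=\tfrac12H(2H-1)3^{2H-2}\sigma^2\Delta^{2H-1/2}.
\]
Suppose that $\lambda(2\Delta)^\gamma\le\sqrt\Delta$. Then $F_k$ occurs whenever $\theta_{\rho_k}W$ has its maximum over $[0,\Delta]$ between $2\sqrt\Delta$ and $3\sqrt\Delta$ and exceeds $5\sqrt\Delta$ at time $2\Delta$. So $\PP(F_k\mid\cF_{\rho_k})\ge c_0$ for a universal $c_0>0$. The condition on $\lambda$ fails with probability smaller than any power of $\Delta$. The martingale sum $\sum_{k<N}(\one_{F_k}-\PP(F_k\mid\cF_{\rho_k}))$ has second moment at most $\E N$. Hence $F_{k-1}$ occurs for at least $c_0N+o_*(\Delta^{-1/2})$ indices $k\in\cK$. Together with \eqref{eq:lln} and \eqref{eq:split}, this proves the lower bound.
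\end{proof}

\subsection{Final proof of singularity}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cover}}]
The first assertion follows from \eqref{eq:lln}. By \eqref{eq:decomp},
\[
D_j=\Delta_j^{-1/4}B_{\Delta_j}+U_{\Delta_j}+o_*(1).
\]
If $\sigma=0$, then $B_\Delta=0$ and (i) follows from \eqref{eq:U}. Tightness is preserved under an absolutely continuous change of law, so Theorem~\ref{thm:main}(i) extends (i) to $H>5/8$. If $H=5/8$, then $2H-1=1/4$ and $8H-2=3$, and (ii) follows from Proposition~\ref{prop:bias} and \eqref{eq:U}. If $H<5/8$, then $\Delta^{5/4-2H}U_\Delta=o_*(1)$, and Proposition~\ref{prop:bias} gives (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(ii) and (iii)}]
Recall that $A_1>0$. By Theorem~\ref{thm:cover}, the probability of $\{|T_n|\le n^{-1/4}\}$ tends to $1$ for Brownian motion and to $0$ when $H\le5/8$. This gives singularity for $\oM$ and $\oZ$, and hence for $\oS$.

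If $H<5/8$, the almost sure limit of $D^\zz_{j+1}/D^\zz_j$ is $2^{5/4-2H}$. It determines $H$, and Theorem~\ref{thm:cover}(iii) then determines $\sigma$. In this case $|T^\zz_n|\to\infty$, whereas for $H=5/8$ we have $-3T^\zz_n/L_1\to\sigma^2$ in probability. This proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of singularity in Theorem~\ref{thm:drift}}]
For (i), Theorem~\ref{thm:main}(ii) and Fubini's theorem show that almost every path of $B^{5/8}$ is an example.

For (ii), let $1/2<H<3/4$. For $k\in\cK$ define
\[
\omega_k:=\Delta^{-1/2}(M_{\rho_k+\Delta}-M_{\rho_k})-\sqrt{2/\pi}\quad\text{for }\oM,\qquad
\omega_k:=\sgn Y_{\rho_k+\Delta}\quad\text{for }\oS,
\]
using record blocks and zero blocks, respectively. These variables are functions of the observation, and they are conditionally centered when $G=0$. On $\{\lambda\Delta^a\le\eta\}$,
\begin{equation}\label{eq:bk}
b_k:=\E[\omega_k\mid\cF_{\rho_k}]=\Delta^{-1/2}\ell(\theta_{\rho_k}G)+O(\lambda^2\Delta^{2a}).
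\end{equation}
For $\oS$ this is Taylor's formula, with $\ell(f)=\sqrt{2/\pi}\,f(\Delta)$. For $\oM$, scale to $\Delta=1$ and insert Proposition~\ref{prop:fpt} in $m_1^\rr(f)=\int_0^\infty\!\int_0^1p_x^f(t)\dd t\dd x$. This gives a linear term and a quadratic error. The linear term is the functional $\ell$ of \eqref{eq:convex}, as one sees by applying that inequality to small multiples of $f$ and $-f$.

Choose $\beta>H$ and $2a>H-1/2$ in Lemma~\ref{lem:gauss}. For small $\delta>0$, \eqref{eq:bk} becomes
\[
b_k=\Delta^{-1/2}\ell(\theta_{\rho_k}V)+O\bigl((\lambda^2+\norm\tG_\beta)\Delta^{H-1/2+2\delta}\bigr).
\]
Given $Y$, the variable $\ell(\theta_{\rho_k}V)$ is normal with variance at least $c\Delta^{2H}$. The expected proportion of $k\in\cK$ for which its modulus is below $2\Delta^{H+\delta}$ is therefore $O(\Delta^\delta)$. With probability tending to one,
\[
\sum_{k\in\cK}b_k^2\ge\tfrac12|\cK|\Delta^{2H-1+2\delta}.
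\]
By \eqref{eq:lln} this tends to infinity in probability if $2H+2\delta<3/2$. Pass to a sequence $\Delta\downarrow0$ along which the divergence is almost sure. For almost every $f$ it is then almost sure given $G=f$.

Fix such an $f$. Now $b_k$ is a known function of $\rho_k$, bounded by $1$ for small $\Delta$, and we use the same function under both laws. Given $v\ge1$, let $\Sigma:=\sum b_k\omega_k$, summed over $k\in\cK$ until $\sum b_k^2$ first reaches $v$. For the path $W$, $\Sigma$ is a martingale sum with variance at most $Cv$. For $W+f$ and small $\Delta$ the same is true of $\Sigma-\sum b_k^2$. By Chebyshev's inequality, the test $\{\Sigma>v/2\}$ has error probabilities at most $C/v+o(1)$. Since $v$ is arbitrary, the laws are singular.
\end{proof}

\section{Boundary tests and feasible implementation}\label{sec:tests}

The statistic $T_n^\rr$ needs only the final maximum and $n$ covering numbers. The statistic $T_n^\zz$ involves $L_1$, which is a limit over all scales. Let $\widehat T_n^\zz$ be the feasible version obtained by replacing $L_1$ in \eqref{eq:stat} with $\sqrt{2\Delta_n/\pi}\,N^\zz_{\Delta_n}$. None of these statistics requires an estimate of $\sigma$ or $\alpha$.

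\begin{corollary}\label{cor:test}
Consider either model with $\sigma>0$ and $1/2<H<1$. Let $T_n$ be $T_n^\rr$, $T_n^\zz$ or $\widehat T_n^\zz$. The test that rejects $H_0:H\le5/8$ when $|T_n|\le n^{-1/4}$ has error probability tending to zero at every parameter point, including those with $H=5/8$.
\end{corollary}

\begin{proof}
For the first two statistics this follows from Theorem~\ref{thm:cover} and $A_1>0$. For the third,
\[
\widehat T_n^\zz=T_n^\zz-\frac{D^\zz_n}{n}\sum_{i=0}^{n-1}2^{-i/4}.
\]
If $H\ge5/8$, the correction is $O_P(1/n)$. If $H<5/8$, put $b=5/4-2H\in(0,1/4)$. By Theorem~\ref{thm:cover}(iii), almost surely
\[
\frac{n\widehat T_n^\zz}{D^\zz_n}\to\frac1{1-2^{-b}}-\frac1{1-2^{-1/4}}>0,
\]
so $|\widehat T_n^\zz|\to\infty$. The mfOU case follows by equivalence of laws.
\end{proof}

The consistency is pointwise, and no uniformity near the boundary is claimed. At the semimartingale boundary even pointwise consistency is impossible.

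\begin{corollary}
In either model, let $\oO\in\{\oM,\oZ,\oS\}$. No sequence of tests based on $\oO(Y)$ separates two parameter points with $H>5/8$ consistently. In particular, none is consistent for $H\le3/4$ against $H>3/4$.
\end{corollary}

\begin{proof}
The two laws are equivalent by Theorem~\ref{thm:main}(i). If the rejection probability tends to zero under one, it does so under the other.
\end{proof}

\section{Conclusion}

The statistical boundary of a mixed fractional model depends on what is observed. It is $3/4$ for the whole path and $5/8$ for the record highs, the zeros or the sign. Between these values the process is not a semimartingale, but each of the three observations has the same null sets as for Brownian motion. At $5/8$ the laws are singular, and averaging covering numbers over scales separates them at a logarithmic rate.

We have not proved local asymptotic normality at $H=5/8$, and we do not claim that the covering tests are efficient. For the records we obtained the sign of the bias and a lower bound, but not its exact constant. Theorem~\ref{thm:drift} also leaves open the drifts of H\"older exponent exactly $5/8$ in (i) and exactly $3/4$ in (ii).

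\appendix

\section{Technical appendix: the first-passage expansion}\label{app:fpt}

We prove Proposition~\ref{prop:fpt}. Let $\tau$ be the hitting time of $x$ by $W+f$. It is finite because $f$ is bounded. We use the following classical result \citep{Ferebee1982,Peskir2002}. If $f$ is $C^1$ and $f(0)=0$, then $\tau$ has a density $p$, and
\begin{equation}\label{eq:volterra}
p(t)=\psi_t\bigl(x-f(t)\bigr)+\int_0^tk(s,t)p(s)\dd s,\qquad
k(s,t):=\psi_{t-s}\bigl(f(t)-f(s)\bigr)\one_{\{s<t\}} .
\end{equation}
Existence of the density for H\"older boundaries is proved by \citet{Lee2018}. We include a short derivation because we also need bounds. Until the last subsection, $\lambda=\norm f_\gamma\le\eta\le1$, with $\eta$ small. We write $w=w_x$.

\subsection{The integral equation and an a priori bound}

We have $|k(s,t)|\le\lambda\cut{t-s}^\gamma(t-s)^{-3/2}$, and
\begin{equation}\label{eq:I}
\int_0^t\cut u^\gamma u^{-3/2}\dd u\le C\cut t^a .
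\end{equation}
For small $\eta$, the integral operator in \eqref{eq:volterra} thus has norm at most $1/2$ on every $L^1(0,T)$. Apply \eqref{eq:volterra} to the functions $f_n$ of \eqref{eq:mollify}, which satisfy $\norm{f_n}_\gamma\le\lambda$ and converge uniformly to $f$. By dominated convergence, the source terms converge in $L^1(0,T)$ and the operators converge in norm. Hence the densities converge in $L^1(0,T)$. The hitting times converge almost surely, because $W+f$ exceeds $x$ immediately after $\tau$. So $\tau$ has a density $p$, and \eqref{eq:volterra} holds for $f$.

Since $|f(t)|\le\sqrt t$, the source term is bounded by a multiple of the nondecreasing function $w^*(t):=\sup_{s\le t}w(s)$. The Neumann series gives $p\le Cw^*$. For $t\ge2$, the Markov property at time $1$ gives
\begin{equation}\label{eq:tail}
p(t)\le Ct^{-3/2}\,\E\bigl[x-W_1-f(1);\ \tau>1\bigr].
\end{equation}
Together these show that $\sup p/w<\infty$. This bound is not yet uniform in $x$.

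\subsection{The centered equation}

Neither term of \eqref{eq:volterra} is $O(x)$ as $x\downarrow0$. To exhibit their cancellation we use $\int p=1$. Let $\chi(t):=\one_{\{t>x^2\}}$, and for a kernel $K$ define
\[
\mathcal A_Kq(t):=\int_0^\infty\bigl[K(s,t)-\chi(t)K(0,t)\bigr]q(s)\dd s .
\]
Then
\begin{equation}\label{eq:centered}
p=S+\mathcal A_kp,\qquad S(t):=\psi_t\bigl(x-f(t)\bigr)-\chi(t)\psi_t\bigl(-f(t)\bigr).
\end{equation}
The parts of $S$ and $k$ that are linear in $f$ are
\[
\dot S(t):=-f(t)\bigl[\psi_t'(x)-\chi(t)\psi_t'(0)\bigr],\qquad
\dot k(s,t):=\frac{f(t)-f(s)}{\sqrt{2\pi(t-s)^3}}\one_{\{s<t\}},
\]
and $\Lambda_xf=\dot S+\mathcal A_{\dot k}p_x$.

\emph{The source term.} Put $z=x/\sqrt t$ and $v=f(t)/\sqrt t$, so that $|v|\le\lambda\cut t^a\le1$. Then $tS(t)=\psi_1(z-v)-\chi(t)\psi_1(-v)$. On $|v|\le1$, this function of $v$ and its first two derivatives are bounded by $Cze^{-z^2/3}=Ctw(t)$. For $z<1$ this follows from the mean value theorem, and for $z\ge1$ from Gaussian decay. Hence
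\begin{equation}\label{eq:source}
|S-p_x|+|\dot S|\le C\lambda\cut t^aw,\qquad|S-p_x-\dot S|\le C\lambda^2\cut t^{2a}w .
\end{equation}

\emph{The kernels.} Fix $t$. Say that a kernel $K$, vanishing for $s\ge t$, has size $\nu$ at $t$ if
\begin{align*}
|K(s,t)|&\le\nu\cut{t-s}^\gamma(t-s)^{-3/2}&&(0\le s<t),\\
|K(s,t)-K(0,t)|&\le\nu\cut s^\gamma t^{-3/2}&&(0\le s\le t/2).
\end{align*}
Both $\Psi_u(y)=\psi_u(y)$ and $\Psi_u(y)=y(2\pi u^3)^{-1/2}$ satisfy
\[
|\Psi_u(y)|\le C|y|u^{-3/2},\qquad|\partial_y\Psi_u(y)|\le Cu^{-3/2},\qquad|\partial_u\Psi_u(y)|\le C|y|u^{-5/2}.
\]
Their difference satisfies the same bounds with an extra factor $|y|/\sqrt u$. Since $\cut t^\gamma s/t\le\cut s^\gamma$ for $s\le t$, it follows that $k$ and $\dot k$ have size $C\lambda$, and that $k-\dot k$ has size $C\lambda^2\cut t^a$.

\begin{lemma}\label{lem:operator}
If $K$ has size $\nu$ at $t$, $0\le b<1/2$ and $|q(s)|\le\cut s^bw(s)$ for all $s$, then
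\[
|\mathcal A_Kq(t)|\le C\nu\cut t^{a+b}w(t).
\]
\end{lemma}

\begin{proof}
If $t\le x^2$, then $\chi(t)=0$ and $w(s)\le Cw(t)$ for $s\le t$, so \eqref{eq:I} gives the bound.

If $t>x^2$, then $xt^{-3/2}\le Cw(t)$, and we use $w(s)\le xs^{-3/2}$. By the second size condition and \eqref{eq:I}, the range $s\le t/2$ contributes at most $C\nu xt^{-3/2}\cut t^{a+b}$. By the first condition and \eqref{eq:I}, so does the term $K(s,t)$ on $t/2<s<t$. What remains is at most
\[
|K(0,t)|\int_{t/2}^\infty\cut s^bxs^{-3/2}\dd s\le C\nu\cut t^{\gamma+b}xt^{-2}\le C\nu\cut t^{a+b}xt^{-3/2}.\qedhere
\]
\end{proof}

Apply the lemma with $b=0$ to \eqref{eq:centered}. It gives $\sup p/w\le C+C\lambda\sup p/w$. The supremum is finite, so for small $\eta$ we obtain $p\le Cw$ uniformly in $x$. Then \eqref{eq:centered} and \eqref{eq:source} give $|p-p_x|\le C\lambda\cut t^aw$. The same estimates give \eqref{eq:lin}, which extends to all $\lambda$ by linearity. Finally,
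\[
R_x(f)=(S-p_x-\dot S)+\mathcal A_{k-\dot k}\,p_x+\mathcal A_k(p-p_x).
\]
By \eqref{eq:source} and Lemma~\ref{lem:operator}, used with $b=0$ and with $b=a$, each term is at most $C\lambda^2\cut t^{2a}w$. This proves \eqref{eq:rem} for $\lambda\le\eta$.

\subsection{Large H\"older norms}

Let $\lambda>\eta$ and $t_0:=(\eta/\lambda)^{1/a}<1$. The function $u\mapsto t_0^{-1/2}f(t_0\cut u)$ has norm at most $\eta$. Formula \eqref{eq:Lambda} respects Brownian scaling and uses $f$ only on $[0,t]$. The case already proved therefore gives a density on $(0,t_0]$, together with \eqref{eq:rem} and $p\le Cw$ on that interval. It also gives
\[
\PP(\tau>t_0/2)\le Cxt_0^{-1/2}.
\]
The same statements hold for every shift of $f$.

Apply the Markov property at times $s\ge t_0/2$, with $t-s\in[t_0/2,t_0]$. Since $\sup_yw_y(u)\le C/u$, the time $\tau$ has a density on $(t_0,\infty)$, and it is bounded there by $Cxt_0^{-3/2}$. For $t\ge2$ we use \eqref{eq:tail}. By optional stopping, the expectation in it equals
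\[
x-\E f(\tau\wedge1)\le x+\lambda\Bigl(C\int_0^{t_0}t^\gamma w(t)\dd t+\PP(\tau>t_0)\Bigr)\le C\lambda xt_0^{-1/2}.
\]
Thus $p(t)\le C\lambda^Cxt^{-3/2}$ for all $t>t_0$. The functions $p_x$ and $|\Lambda_xf|$ obey the same bound. Since $t>t_0$ is equivalent to $\lambda\cut t^a>\eta$, this proves \eqref{eq:rem}.\qed

\end{document}
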